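# A Short Convergence Proof for Linear Communication Compression in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random linear projections let decentralized SGD compress its messages without extra memory or a consensus stepsize. Vogels et al. (2020) state convergence rates for this method that depend on the spectral gap $\rho$ and the compression quality $\delta$ only through $\rho\delta$. However, their derivation relies on a general theory of decentralized SGD, and on a one-step consensus bound that turns out to be false. We give a short, self-contained proof of the non-convex, convex and strongly convex rates. Its main step is a change of norm, after which consensus follows from the fact that $B^2\preceq B$ whenever $0\preceq B\preceq I$. The proof allows arbitrary dependence between the compressors on different edges and needs only star-convexity. We also show that a factor $\sqrt L$, left implicit in the original rates, cannot be dropped.

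## 1 Introduction

When training data is spread over many devices, a model can be learned by alternating local gradient steps with averaging between neighbors. For large models, this averaging is expensive, and the messages have to be compressed.

PowerGossip (Vogels et al., 2020) does this in a particularly simple way: two neighbors agree on a subspace and average only within it. The main theorem of that paper (their Theorem 2) concerns random subspaces. It says that compression acts like replacing the spectral gap $\rho$ by $\rho\delta$.

The published argument has two parts. The first claims that each gossip step shrinks the expected squared Euclidean distance to consensus by a factor $1-\rho\delta$. The second passes this claim to the analysis of Koloskova et al. (2020), where most of the work is done. The claim fails on a path with three nodes. On rings, it fails even when $\rho\delta$ is multiplied by an arbitrarily small constant.

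In this paper, we prove the main theorem directly. We adjust the squared Euclidean norm by at most a factor of two, so that compressed gossip becomes a contraction. The triangle inequality then bounds the disagreement between workers uniformly in time, and one telescoping sum gives all three rates. Appendices A and B contain the whole proof. Appendices C and D only justify the points where our statements differ from the original ones.

## 2 Related work

**Analyses of decentralized SGD.** The only earlier argument we know for these rates is that of Vogels et al. (2020), through Koloskova et al. (2020). The latter derive separate consensus recursions for convex and non-convex losses, each coupled to the optimization error. They unroll these against slowly varying weights and finish with stepsize-tuning lemmas. In return, they allow weaker noise assumptions and obtain a finer dependence on the noise, which Takezawa et al. (2026) sharpen further for uncompressed gossip. Larsson and Michelusi (2025) give an accessible analysis by contraction mappings for strongly convex losses.

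The optimization half of our proof is assembled from known ideas. Yuan et al. (2016) bound the disagreement uniformly and view the average as an inexact gradient method. Li and Wai (2024) use a similar separation for SGD with a fixed mixing matrix. Gradients taken at nearby points are handled as in Devolder et al. (2014), and the geometric weights are as in Stich (2019).

**Randomized gossip.** Gower and Richtárik (2015) and Loizou and Richtárik (2019) interpret gossip as a randomized subspace method on a dual problem. Norms weighted by the Laplacian pseudoinverse are natural in this view, and Kovalev et al. (2021) use one for a compressed primal-dual method. In dual variables, our squared norm is a function value plus a squared distance, a familiar potential for coordinate descent (Nesterov, 2012). Our contribution is to observe that this potential handles arbitrarily dependent edge projections using only their means, while remaining equivalent to the Euclidean norm.

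## 3 Decentralized machine learning

There are $n\ge2$ workers, and their common objective is
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x,\xi_i),\qquad x\in\mathbb R^{p\times q}.
$$
We assume $f^\star=\inf f$ is finite, and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

A state of the network is a tuple $\mathbf x=(x_1,\dots,x_n)$ with average $\bar x$. On tuples we use $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and the associated norm $\|\cdot\|$. Let $H$ be the space of tuples with average zero. The *disagreement* of $\mathbf x$ is $\boldsymbol\Delta=(x_i-\bar x)_i\in H$. For a positive definite operator $S$ on $H$, put $\|\mathbf z\|_S^2=\langle\mathbf z,S\mathbf z\rangle$.

## 4 Algorithm

Given a mixing matrix $W$ and linear compressors $\mathcal C^{(t)}_{ij}$, define the Laplacian and its compressed version by
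$$
(K\mathbf x)_i=\sum_jW_{ij}(x_i-x_j),\qquad (A_t\mathbf x)_i=\sum_jW_{ij}\,\mathcal C^{(t)}_{ij}(x_i-x_j).
$$
One step of compressed gossip is $\mathbf x\mapsto(I-A_t)\mathbf x$. The method analyzed by Vogels et al. starts all workers at the same point $x^{(0)}$ and iterates
$$
\mathbf x^{(t+1)}=(I-A_t)\big(\mathbf x^{(t)}-\eta_t\,\mathbf g^{(t)}\big),\qquad g_i^{(t)}=\nabla F_i\big(x_i^{(t)},\xi_{i,t}\big),\tag{1}
$$
with fresh independent samples $\xi_{i,t}$ and predetermined stepsizes $\eta_t\ge0$. After $T$ rounds, the output $\bar x^{\rm out}$ is $\bar x^{(t)}$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to a predetermined weight $\alpha_t$.

## 5 Theoretical analysis

### 5.1 Assumptions and setup

We keep the assumptions and numbering of Vogels et al.

**Loss functions.** The first assumption is used only in the two convex cases.

- **(A1) Star-convexity.** For some $\mu\ge0$, a minimizer $x^\star$ of $f$, and all $i$ and $x$,
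$$\langle\nabla f_i(x),x-x^\star\rangle\ge f_i(x)-f_i(x^\star)+\tfrac\mu2|x-x^\star|^2.$$
- **(A2) Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.
- **(A3) Bounded variance.** Stochastic gradients are unbiased, and for all $i$ and $x$,
$$\mathbb E|\nabla F_i(x,\xi_i)-\nabla f_i(x)|^2\le\sigma^2,\qquad \tfrac1n\textstyle\sum_j|\nabla f_j(x)-\nabla f(x)|^2\le\zeta^2.$$

**Communication network.**

- **(A4) Spectral gap.** $W$ is symmetric and doubly stochastic, so its entries are nonnegative. Its eigenvalues $\lambda$ on $\mathbf 1^\perp$ satisfy $1-\lambda^2\ge\rho>0$.

**Compression operators.**

- **(A5) Linear projections.** Each $\mathcal C_{ij}^{(t)}=\mathcal C_{ji}^{(t)}$ is a random orthogonal projection on $\mathbb R^{p\times q}$. Given the past and $\mathbf g^{(t)}$, its mean is $\delta I$, where $\delta>0$.

No independence between edges is assumed. Note that $\rho,\delta\le1$.

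Our wording of (A5) spells out conventions from the original proof. That proof uses $\mathcal C_{ij}=\mathcal C_{ji}$, takes means with the current state held fixed, and uses $\mathbb E\,\mathcal C^\top\mathcal C=\delta I$. For an idempotent with mean $\delta I$, the last identity is equivalent to orthogonality, because
$$\mathbb E\|\mathcal C-\mathcal C^\top\|_F^2=2\,\mathbb E\operatorname{tr}(\mathcal C^\top\mathcal C-\mathcal C).$$

### 5.2 Convergence rates

**Compressed consensus.** By (A4), $K$ is positive definite on $H$. The norm we use is given by the operator
$$
M=I+\tfrac\rho2K^{-1}\quad\text{on }H.
$$

**Theorem 1.** *Under (A4) and (A5), compressed gossip preserves the average, and $I\preceq M\preceq2I$. For every $\mathbf z\in H$,*
$$
\mathbb E\|(I-A_t)\mathbf z\|_M^2\le\Big(1-\frac{\rho\delta}2\Big)\|\mathbf z\|_M^2,\qquad
\mathbb E\|(I-A_t)\mathbf z\|_{K^{-1}}^2\le(1-\rho\delta)\|\mathbf z\|_{K^{-1}}^2.
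$$

In particular, $t$ gossip steps give $\mathbb E\|\boldsymbol\Delta^{(t)}\|^2\le2(1-\rho\delta/2)^t\|\boldsymbol\Delta^{(0)}\|^2$. Theorem 1 of Vogels et al. asserts the one-step factor $1-\rho\delta$ in the Euclidean norm, which is false (Appendix C). The second inequality shows that exactly this factor holds in the $K^{-1}$-norm. Only the first is needed below.

**Compressed optimization.** Let $F_0=f(x^{(0)})-f^\star$ and $R_0=|x^{(0)}-x^\star|$. In the next statement, $\mathcal O$ hides only absolute constants, and $T$ is rounded up to a positive integer.

**Theorem 2.** *Assume (A2)–(A5) and let $\varepsilon>0$. In each case below, some constant stepsize and weights $\alpha_t$ give the stated guarantee for iteration (1).*

- ***Non-convex:*** *$\mathbb E|\nabla f(\bar x^{\rm out})|^2\le\varepsilon$ with*
$$T=\mathcal O\Big(\frac{L\sigma^2}{n\varepsilon^2}+\frac{L(\zeta+\sigma)}{\rho\delta\,\varepsilon^{3/2}}+\frac{L}{\rho\delta\,\varepsilon}\Big)\cdot F_0.$$
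- ***Convex:*** *under (A1) with $\mu=0$, $\mathbb Ef(\bar x^{\rm out})-f^\star\le\varepsilon$ with*
$$T=\mathcal O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt L(\zeta+\sigma)}{\rho\delta\,\varepsilon^{3/2}}+\frac{L}{\rho\delta\,\varepsilon}\Big)\cdot R_0^2.$$
- ***Strongly convex:*** *under (A1) with $\mu>0$, $\mathbb Ef(\bar x^{\rm out})-f^\star\le\varepsilon$ with*
$$T=\mathcal O\Big(\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt L(\zeta+\sigma)}{\rho\delta\,\mu\sqrt\varepsilon}+\frac{L}{\rho\delta\,\mu}\Big)\cdot\log\Big(1+\frac{3\mu R_0^2}\varepsilon\Big).$$

This is Theorem 2 of Vogels et al. with all dependencies displayed. Their formulas omit the initial error and one factor $\sqrt L$ in each middle term. Both appear in Theorem 2 of Koloskova et al. (2020), from which they take their rates. The factor $\sqrt L$ has to be read as part of their hidden constant: Appendix D shows that all three bounds would otherwise be false.

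## 6 Conclusion

The rates for linearly compressed decentralized SGD follow from two properties of the compressed Laplacian: it lies between $0$ and $K$, and its mean is $\delta K$. In a suitable norm these give a contraction, and the rest is a short SGD argument. Like the original theorem, the result covers random projections. It does not cover the adaptive power iterations that PowerGossip uses in practice.

## A Compressed consensus (Proof of Theorem 1)

Drop the index $t$. Grouping the two ends of each edge gives
$$
\langle\mathbf y,A\mathbf x\rangle=\frac1n\sum_{i<j}W_{ij}\,\big\langle y_i-y_j,\ \mathcal C_{ij}(x_i-x_j)\big\rangle,
$$
and the same formula holds for $K$ with $I$ in place of $\mathcal C_{ij}$. Hence $A$ is symmetric, $0\preceq A\preceq K$, and $\mathbb EA=\delta K$. Taking $\mathbf y$ constant shows that $A$ maps into $H$, so gossip preserves the average. From now on, all operators act on $H$.

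By (A4), every eigenvalue $k=1-\lambda$ of $K$ satisfies $k(2-k)\ge\rho$, and so $\rho/2\le k\le2-\rho/2$. The lower bound gives $I\preceq M\preceq2I$. The upper bound gives $M\preceq2K^{-1}$.

The operator $B=K^{-1/2}AK^{-1/2}$ lies between $0$ and $I$. Therefore $B^2\preceq B$, that is, $AK^{-1}A\preceq A$. For any symmetric $S\preceq2K^{-1}$ that commutes with $K$, we get $ASA\preceq2A$ and hence
$$
\mathbb E\,(I-A)S(I-A)\preceq S-2\delta SK+2\delta K.
$$
For $S=M$, the right side is $M-\rho\delta I\preceq(1-\rho\delta/2)M$. For $S=2K^{-1}$, it is $S-2\delta(2I-K)\preceq(1-\rho\delta)S$, since $2I-K\succeq\rho K^{-1}$. ∎

## B Compressed optimization (Proof of Theorem 2)

Fix a constant stepsize $0<\eta\le\rho\delta/(12L)$ and set
$$
D=\frac{12\,\eta\,(\zeta+\sigma)}{\rho\delta}.
$$

**Lemma 1 (Bounded drift).** *For all $t$, $\ \mathbb E\|\boldsymbol\Delta^{(t)}\|^2\le D^2$.*

*Proof.* Let $e_t=(\mathbb E\|\boldsymbol\Delta^{(t)}\|_M^2)^{1/2}$, and let $\tilde{\mathbf g}=(g_i-\bar g)_i$ be the centered gradients in round $t$. By (1),
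$$\boldsymbol\Delta^{(t+1)}=(I-A_t)(\boldsymbol\Delta^{(t)}-\eta\tilde{\mathbf g}).$$
The tuple $\tilde{\mathbf g}$ is the orthogonal projection onto $H$ of the tuple with entries
$$
g_i-\nabla f(\bar x)=[g_i-\nabla f_i(x_i)]+[\nabla f_i(x_i)-\nabla f_i(\bar x)]+[\nabla f_i(\bar x)-\nabla f(\bar x)].
$$
So (A2), (A3) and the triangle inequality in mean square give $(\mathbb E\|\tilde{\mathbf g}\|^2)^{1/2}\le\sigma+Le_t+\zeta$.

Apply Theorem 1 conditionally on the past and $\mathbf g^{(t)}$. Using $\sqrt{1-\rho\delta/2}\le1-\rho\delta/4$ and $\|\cdot\|_M\le\frac32\|\cdot\|$, we obtain
$$
e_{t+1}\le\Big(1-\frac{\rho\delta}4\Big)e_t+\frac32\eta\,(\sigma+Le_t+\zeta)\le\Big(1-\frac{\rho\delta}8\Big)e_t+\frac{\rho\delta}8D.
$$
Since $e_0=0$, induction gives $e_t\le D$. The claim follows from $M\succeq I$. ∎

To treat the three cases together, define a potential $r_t\ge0$ and an error $h_t$:

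| Case | $r_t$ | $h_t$ |
|---|---|---|
| Non-convex (put $\mu=0$) | $\frac2L\big(\mathbb Ef(\bar x^{(t)})-f^\star\big)$ | $\frac1L\mathbb E\lvert\nabla f(\bar x^{(t)})\rvert^2$ |
| Under (A1) | $\mathbb E\lvert\bar x^{(t)}-x^\star\rvert^2$ | $\mathbb Ef(\bar x^{(t)})-f^\star$ |

**Lemma 2 (Descent).** *In both cases,*
$$
r_{t+1}\le(1-\mu\eta)\,r_t-\eta h_t+\frac{\eta^2\sigma^2}n+2\eta LD^2.
$$

*Proof.* Drop the index $t$. Gossip preserves the average, so the next average is $\bar x-\eta\bar g$. Given the past, $\bar g$ has mean $m=\frac1n\sum_i\nabla f_i(x_i)$ and variance at most $\sigma^2/n$. By (A2), $|m-\nabla f(\bar x)|\le L\|\boldsymbol\Delta\|$.

*Non-convex case.* By smoothness and $L\eta\le1$, the conditional mean of $f(\bar x-\eta\bar g)-f(\bar x)$ is at most
$$
-\eta\langle\nabla f(\bar x),m\rangle+\frac\eta2|m|^2+\frac{L\eta^2\sigma^2}{2n}
=-\frac\eta2|\nabla f(\bar x)|^2+\frac\eta2|m-\nabla f(\bar x)|^2+\frac{L\eta^2\sigma^2}{2n}.
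$$
Take expectations, multiply by $2/L$, and apply Lemma 1.

*Convex cases.* Assumptions (A1) and (A2) give, respectively,
$$
\begin{aligned}
\langle\nabla f_i(x_i),x_i-x^\star\rangle&\ge f_i(x_i)-f_i(x^\star)+\tfrac\mu2|x_i-x^\star|^2,\\
\langle\nabla f_i(x_i),\bar x-x_i\rangle&\ge f_i(\bar x)-f_i(x_i)-\tfrac L2|\bar x-x_i|^2.
\end{aligned}
$$
Add these, average over $i$, and use convexity of $|\cdot|^2$:
$$
\langle m,\bar x-x^\star\rangle\ge f(\bar x)-f^\star+\tfrac\mu2|\bar x-x^\star|^2-\tfrac L2\|\boldsymbol\Delta\|^2.
$$
Smoothness also gives $|\nabla f|^2\le2L(f-f^\star)$, so $|m|^2\le4L(f(\bar x)-f^\star)+2L^2\|\boldsymbol\Delta\|^2$. Expanding $|\bar x-x^\star-\eta\bar g|^2$ and applying Lemma 1 yields
$$
r_{t+1}\le(1-\mu\eta)r_t-(2-4L\eta)\,\eta h_t+\frac{\eta^2\sigma^2}n+(1+2L\eta)\,\eta LD^2.
$$
Since $L\eta\le1/4$, this proves the lemma. ∎

We now sum over time. Assumptions (A1) and (A2) force $\mu\le L$, so $\mu\eta<1$. Take $\alpha_t=(1-\mu\eta)^{-(t+1)}$ and $\Sigma=\sum_{t<T}\alpha_t$. Multiplied by $\alpha_t$, Lemma 2 telescopes to
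$$
\frac1\Sigma\sum_{t<T}\alpha_th_t\le\frac{r_0}{\eta\Sigma}+\frac{\eta\sigma^2}n+2LD^2.\tag{2}
$$
The left side is the expected error of the output. For a target error $\tau>0$, choose
$$
\frac1\eta=\frac{3\sigma^2}{n\tau}+\frac{30\sqrt L\,(\zeta+\sigma)}{\rho\delta\sqrt\tau}+\frac{12L}{\rho\delta}.
$$
This stepsize is admissible, and it makes each of the last two terms of (2) at most $\tau/3$.

For the first term, $\Sigma=T$ if $\mu=0$, and $\eta\Sigma\ge(e^{\mu\eta T}-1)/\mu$ if $\mu>0$. That term is therefore at most $\tau/3$ once
$$
T\ge\frac{3r_0}{\eta\tau}\quad(\mu=0),\qquad\qquad T\ge\frac1{\mu\eta}\log\Big(1+\frac{3\mu r_0}\tau\Big)\quad(\mu>0).
$$
Substitute $(\tau,r_0)=(\varepsilon/L,\,2F_0/L)$ in the non-convex case and $(\tau,r_0)=(\varepsilon,R_0^2)$ in the other two. This gives the three rates. ∎

## C Failure of the Euclidean one-step bound

Theorem 1 of Vogels et al. claims that $\mathbb E\|(I-A)\mathbf z\|^2\le(1-\rho\delta)\|\mathbf z\|^2$ on $H$. The proof of their Lemma 2 bounds cross terms $\mathbb E\langle\mathcal C_{ij}a,\mathcal C_{ik}b\rangle$ by $\delta\langle a,b\rangle$. For independent compressors, such a term equals $\delta^2\langle a,b\rangle$, which is larger when $\langle a,b\rangle<0$ and $\delta<1$.

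**Independent edges.** Take a path on three nodes with edge weights $1/3$. Then $W$ has eigenvalues $1,2/3,0$, so $\rho=5/9$. Let each compressor be $I$ or $0$ according to an independent fair coin, so $\delta=1/2$. The scalar state $(3,0,-3)$ moves to each of
$$(3,0,-3),\quad(2,1,-3),\quad(3,-1,-2),\quad(2,0,-2)$$
with probability $1/4$. The expected sum of squares is $13.5$, while the claimed bound is $13$.

**No constant repairs the bound.** Take a ring of even length $n\ge4$. Put $\theta=2\pi/n$ and give each edge the weight $w=1/(3-\cos\theta)$. For $n=8$, this is the weight $0.436$ used in the original experiments. The eigenvalues of $K$ on $H$ range from $k=2w(1-\cos\theta)$ to $4w=2-k$, so $\rho=k(2-k)\ge k$.

Draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$, and obtain $u'$ by negating its first coordinate. Project onto $u$ and $u'$ on alternate edges, so that (A5) holds with $\delta=1/q$. These projections send the first basis vector $e$ to $\delta e+v$ and $\delta e-v$, where $v\perp e$ and $|v|^2=\delta(1-\delta)$. For $z_i=\cos(i\theta)\,e$, this gives
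$$
(A\mathbf z)_i=\delta k\,z_i\pm2w\sin\theta\,\sin(i\theta)\,v.
$$
Since $4w^2\sin^2\theta=k(4w-k)=2k(1-k)$,
$$
\frac{\|(I-A)\mathbf z\|^2}{\|\mathbf z\|^2}=(1-\delta k)^2+2\delta(1-\delta)k(1-k)\ \ge\ 1-2\rho\delta(\rho+\delta).
$$
As $n,q\to\infty$, we have $\rho+\delta\to0$. So no bound of the form $1-c\rho\delta$ holds with an absolute constant $c>0$.

## D The factor $\sqrt L$ cannot be dropped

We show that each bound in Theorem 2 becomes false if its middle term is divided by $\sqrt L$, even allowing polylogarithmic factors and varying stepsizes.

**The instance.** Let $N$ be large and $b=N^5$. Take two workers, labeled $\pm$, with all $W_{ij}=1/2$. In each round, independently, let the compressor be $I$ with probability $1/N$ and $0$ otherwise. Thus $\rho\delta=1/N$. On $\mathbb R^2$, let
$$
f_\pm(u,v)=u^2+v^2\pm\big(bv+b^2\log\cosh(v/b)\big).
$$
Add independent centered noise of variance $\sigma^2=2N$ to the $u$-component of each gradient, and start at $(1,0)$. Then $f(x)=|x|^2$, $\mu=1$, $L=3$ and $\zeta=2b$.

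**Lemma 3 (Slow convergence).** *For large $N$, every $T\le N^{3/2}$ and all predetermined stepsizes $\eta_t\ge0$, we have $\mathbb E|\bar x^{(T)}|^2>1/4$.*

*Proof.* Suppose not. Then
$$
\mathbb E(\bar u^{(T)})^2=\prod_t(1-2\eta_t)^2+N\sum_s\eta_s^2\prod_{t>s}(1-2\eta_t)^2\le\tfrac14.
$$
The first term forces $\sum_t\eta_t\ge1/10$. Let $J$ be the shortest final segment of rounds with $\sum_J\eta_t\ge1/10$. For $s\in J$ we have $\prod_{t>s}(1-2\eta_t)\ge4/5$. The second term then gives $\sum_J\eta_t^2\le1/N$, and hence $\sum_J\eta_t\le1/9$.

The steps in $J$ of size at least $1/(20T)$ sum to at least $1/20$. By Cauchy–Schwarz, there are at least $N/400$ of them. So two of them occur at rounds $1\le s<s'$ with $s'-s=\mathcal O(\sqrt N)$.

Fix the compressors outside rounds $s-1,\dots,s'$, and compare two outcomes within these rounds. In the first, the workers average only in rounds $s-1$ and $s'$. In the second, they also average in round $s'-1$. Each outcome has probability $\Omega(N^{-3})$.

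Put $y_\pm=v_\pm/b$ and $\psi=1+\tanh$, which takes values in $(0,2)$. A gradient step is
$$y_\pm\mapsto(1-2\eta_t)\,y_\pm\mp\eta_t\,\psi(y_\pm).$$
After round $s-1$, both workers hold the same value $y$. If $|y|>1$, then $|\bar y^{(T)}|\ge7/9-1/9$.

Otherwise $|y_\pm|\le2$ from then on. Just before the gossip step of round $s'-1$, we have $y_--y_+\ge\frac{14}9\psi(-1)\,\eta_s$. After round $s'$, the common values in the two outcomes therefore differ by
$$\tfrac12\eta_{s'}\big(\psi(y_-)-\psi(y_+)\big)=\Omega(T^{-2}).$$
Later gradient steps are increasing maps with slope at least $1-3\eta_t$, and averaging preserves a lower bound that holds at both workers. So at least two thirds of this difference survives.

In either case, one outcome has $|\bar y^{(T)}|=\Omega(T^{-2})$. Hence $\mathbb E(\bar v^{(T)})^2=\Omega(b^2N^{-3}T^{-4})=\Omega(N)$, a contradiction. ∎

**Rescaling.** The following changes of units, applied also to the noise, only rescale the iterates and stepsizes.

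| Case | Losses | Start | $\varepsilon$ | Initial error |
|---|---|---|---|---|
| Non-convex | $f_\pm(bx)$ | $(1/b,0)$ | $b^2$ | $F_0=1$ |
| Convex | $b^2f_\pm(x)$ | $(1,0)$ | $b^2/4$ | $R_0=1$ |
| Strongly convex | $f_\pm(bx)$ | $(1/b,0)$ | $1/4$ | $\mu R_0^2=1$ |

In each row, accuracy $\varepsilon$ means $\mathbb E|\bar x^{\rm out}|^2\le1/4$ in the original units. By Lemma 3, this takes more than $N^{3/2}$ rounds, whatever the output weights. In each row, the corresponding bound of Theorem 2 with its middle term divided by $\sqrt L$ is only $\mathcal O(N)$. ∎
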